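# Dynamic Windows Scheduling without Reallocation: The Value of Announced Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Windows Scheduling, each active client $c_i$ must transmit at least once in every $w_i$ consecutive steps, where $w_i$ is its laxity, and a channel carries one transmission per step. When clients may leave, known protocols keep the number of channels near the current load $H_t=\sum 1/w_i$ by moving clients between channels. We ask whether these reallocations can be avoided if every client announces its departure time on arrival.

Let $D$ be a known bound on lifetimes. We show that the best ratio to $\lceil H_t\rceil$ achievable online without reallocation is $(1+o(1))\ln D/\ln\ln D$. We then study the least $\beta$ for which $(1+\varepsilon)H_t+\beta$ channels suffice at all times. For small $\varepsilon$, and $D$ at least a fixed power of $1/\varepsilon$, it is $\Theta(\varepsilon^{-1}\log D)$ when laxities are powers of 2. For arbitrary laxities it is $\varepsilon^{-3/2}\log D$ up to a factor $O(\log(1/\varepsilon))$, and it rises to $\Theta(\varepsilon^{-2}\log D/\log(1/\varepsilon))$ if clients must transmit with exact periods. The protocols are deterministic, and the lower bounds allow randomization.

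**Keywords:** Windows Scheduling, Reallocation Algorithms, Clairvoyant Scheduling, Dynamic Bin Packing

## 1 Introduction

The Windows Scheduling problem (WS) [2,3] concerns clients that share slotted channels. A client of laxity $w$ needs a slot in every $w$ consecutive steps, so it consumes a fraction $1/w$ of a channel. The sum of these fractions is the *load*, and the aim is to use few channels beyond it.

Farach-Colton, Leal, Mosteiro and Thraves [6] proposed comparing channel usage with the *current* load at every moment. To follow a falling load, their protocols *reallocate* clients to other channels. If departures come without warning, this is unavoidable. Indeed, $w^2$ clients of laxity $w$ occupy at least $w$ channels. If one client stays on each of $w$ channels and the others leave, the load drops to 1 while $w$ channels remain in use.

This example needs the adversary to choose who leaves after seeing the allocation. Often, however, a client subscribes for a stated term. *If departure times are announced, can a protocol follow the current load without ever moving a client?*

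It can, up to an overhead that we determine. Two obstacles govern the answer. First, an announced date does not tell the protocol how the client will rank among later ones, and dates from a range of length $D$ can hide about $\log D$ bits of this information. Second, some laxities cannot share a channel without loss. A protocol must therefore separate clients by both date and laxity, which leaves many channels partly filled. The first obstacle yields the factor $\log D$, and the second changes the exponent of $1/\varepsilon$.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 lists the results. Sections 5 and 6 give two protocols, and Section 7 gives the lower bounds.

## 2 Related Work

When clients never leave and the load is $H$, Bar-Noy and Ladner [2] use $H+O(\log H)$ channels offline, and Bar-Noy, Ladner and Tamir [3] use $H+O(\sqrt H)$ online. Chan and Wong [5] allow departures but compare against peak load.

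The closest work is [6]. For laxities that are powers of 2, its Classified Reallocation protocol exceeds the current optimum by a logarithmic number of channels and makes at most $3/2$ reallocations per event. Halper, Mosteiro, Rossikova and Wong [7] add bandwidths and weighted costs, and allow a laxity to be stretched when a client moves. Neither paper uses announced departures.

In dynamic bin packing, announced departures have been studied for the number of bins *summed over time*. Azar and Vainstein [1] show that the optimal ratio is $\Theta(\sqrt{\log\Delta})$, where $\Delta$ is the ratio of the longest lifetime to the shortest. Buchbinder et al. [4] add predictions of the load. Mellou, Molinaro and Zhou [11] trade migrations against the same objective when departures are unknown. A guarantee at every moment behaves differently: our lower bounds in terms of $D$ persist when $\Delta\le2$.

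We borrow several ideas. Broadcast trees and the rounding of laxities to numbers $u2^i$ come from [2,3]. Refining an interval once it has received enough weight is the idea behind the q-digest [12]. The slowed clock of Section 6 builds on the schedules for two laxities of Holte et al. [8]. The collision of coprime periods is standard; see [9, Lemma 15]. Hiding a threshold one digit at a time is familiar from online learning [10].

## 3 Model

Time is divided into steps. Client $c_i$ has an arrival time $t_i$, a departure time $d_i$ and a positive integer ***laxity*** $w_i$. It is ***active*** in $[t_i,d_i]$. Its ***lifetime*** $d_i-t_i+1$ is at most a known bound $D\ge2$. Departures are ***announced***: the protocol learns $w_i$ and $d_i$ at time $t_i$, and knows nothing about later clients.

In every step, each active client is assigned to one channel and may transmit only there. A channel carries at most one transmission per step. Any $w_i$ consecutive steps in which $c_i$ is active must contain one of its transmissions.

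A change of channel is a ***reallocation***. Revising transmission times within a channel is free, provided that every laxity is respected. A schedule is ***periodic*** if each assignment of a client to a channel comes with a residue class, of modulus at most its laxity, and the client transmits exactly on that class.

Let $H_t$ be the sum of $1/w_i$ over the clients active at step $t$, and let $C_t$ be the number of channels to which they are assigned.

**Definition 1.** *A protocol is $(\alpha,\beta)$-efficient if $C_t\le\alpha H_t+\beta$ for every input and every $t$. It has ratio $c$ if always $C_t\le c\lceil H_t\rceil$. It makes $\rho$ amortized reallocations if, on every input, it makes at most $\rho$ times as many reallocations as there are arrivals and departures.*

A randomized protocol must always be feasible, and must meet these bounds in expectation for each fixed input and step. Our protocols allow simultaneous events, while our lower bounds use at most one event per step. Logarithms are to base 2 unless indicated otherwise.

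## 4 Our Contributions

All results assume announced departures and a known lifetime bound $D$.

- **The optimal ratio.** Without reallocation it is $(1+o(1))\ln D/\ln\ln D$. Lane Allocation attains it for arbitrary laxities with a periodic schedule. The lower bound holds even if all clients have the same laxity and $o(\ln\ln D/\ln D)$ amortized reallocations are allowed (Theorems 1 and 3, Corollaries 1 and 2).

- **The cost of staying within $1+\varepsilon$ of the load.** For small $\varepsilon$, and $D$ at least a fixed power of $1/\varepsilon$, the least $\beta$ achievable by a $(1+\varepsilon,\beta)$-efficient protocol without reallocation is as follows (Theorems 2 and 4). A factor $\log(1/\varepsilon)$ remains open in setting (b).

| Setting | Least $\beta$ |
|---|---|
| (a) laxities are powers of 2 | $\Theta(\varepsilon^{-1}\log D)$ |
| (b) arbitrary laxities | $O(\varepsilon^{-3/2}\log D)$ and $\Omega(\varepsilon^{-3/2}\log D/\log(1/\varepsilon))$ |
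| (c) arbitrary laxities, periodic schedules | $\Theta(\varepsilon^{-2}\log D/\log(1/\varepsilon))$ |

- **Robustness of the exponents.** Without the factor $\log D$, these three lower bounds hold even for offline schedules making $1/32$ amortized reallocations (Theorem 5).

The objective function of [6] adds the amortized reallocations to $C_t/\lceil H_t\rceil$. The bound given there, for powers of 2, has leading constant $5/2$. With announcements, Theorem 2 gives $1+\varepsilon+\beta/\lceil H_t\rceil$ for arbitrary laxities. The two lower-order terms are incomparable, since ours depends on $D$.

## 5 Lane Allocation

**Greedy Broadcast Trees.** Given a sequence of steps, a ***node*** of depth $j$ is a residue class modulo $2^j$ of positions in the sequence. It has size $2^{-j}$ and splits into two nodes of depth $j+1$.

To serve a request for depth $j$, take the deepest free node of depth at most $j$ and split it down to depth $j$, leaving one free node at each new depth. This keeps the depths of the free nodes distinct. Hence a request for depth $j$ is refused only if the total free size is less than $2^{-j}$.

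A ***greedy forest*** applies this rule across all its trees, and opens a tree on a new channel instead of refusing. Its free nodes have distinct positive depths, so requests of total size $h$ use $\lceil h\rceil$ channels.

**Blocks.** Fix a base $b\ge2$ and let $\lambda=\lceil\log_bD\rceil$. For $0\le\ell\le\lambda$, the ***blocks*** of level $\ell$ are the intervals $[kb^\ell,(k+1)b^\ell)$. A block of positive level has $b$ children. At step $t$, a block is ***past*** if all its steps precede $t$, ***future*** if none does, and ***current*** otherwise. We use three facts.

1. At most $\lambda$ blocks are current, and none of them has level 0.
2. A client that has arrived and departs in a future block is active.
3. At most one future block of level $\lambda$ contains the departure of a client that has arrived. Indeed, such a block starts in $[t,t+D-1]$.

**The Protocol.** The idea is to let a block have a channel only after it has deposited some load in its parent's channel. The deposit pays for the channel as long as the block is future.

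Let $b$ be a power of 2. Each block of positive level owns one channel. The $b$ residue classes modulo $b$ of that channel are the ***lanes*** of its $b$ children, and each lane is managed as one greedy tree. Each block of level 0 owns a greedy forest. When $c_i$ arrives:

1. Round $w_i$ down to a power of 2, say $q$. If $q\le b$, give $c_i$ a private channel.
2. Otherwise, request depth $\log(q/b)$ from the lanes of the blocks containing $d_i$, from level $\lambda-1$ down to level 0. Use the first lane that accepts.
3. If all refuse, request depth $\log q$ from the forest of the block $\{d_i\}$.

Nodes are never reused, and a departing client simply stops transmitting.

**Theorem 1.** *For arbitrary laxities and every power of two $b\ge2$, Lane Allocation is periodic, makes no reallocation, and satisfies $C_t\le4bH_t+\lceil\log_bD\rceil+1$.*

*Proof.* Each client receives its own residue class modulo $q\le w_i$, so the schedule is feasible and periodic.

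Fix $t$. Channels of past blocks have no active client. Current blocks and future blocks of level $\lambda$ account for at most $\lambda+1$ channels. We charge the other channels to the rounded load of the active clients, which is at most $2H_t$.

A private channel is charged to its client, whose rounded load is at least $1/b$.

Now let $I$ be a future block of level below $\lambda$ that owns a channel with a client. That client was refused by the lane of $I$, on a request of depth at least 1. The lane is therefore more than half full and holds rounded load above $1/(2b)$. Its clients depart in $I$, so they are active. Charge one channel to them. If $I$ owns a forest of rounded load $h$, charge the remaining $\lceil h\rceil-1<h$ channels to the clients of that forest.

No unit of rounded load is charged more than $2b$, and the bound follows. ∎

Choosing $b=\Theta(\ln D/(\ln\ln D)^2)$ gives the following.

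**Corollary 1.** *Ratio $(1+o(1))\ln D/\ln\ln D$ is achievable without reallocation.*

## 6 Cascade Allocation

To approach the load within $1+\varepsilon$, we give each block many channels and fill them carefully. A ***$(\delta,B)$-packer*** is an online protocol for clients that never leave. It makes no reallocation, and opens at most $(1+\delta)h+B$ channels on receiving load $h$. We assume $B\ge1$.

Cascade Allocation uses blocks of base 2, each with its own copy of a packer. Let $K=4B/\varepsilon$. A block of positive level is ***saturated*** once the total load ever given to it reaches $K$. An arriving client goes to the longest unsaturated block containing its departure time. The packers are not told about departures.

**Theorem 2.** *For $0<\varepsilon\le1/2$, Cascade Allocation with a suitable packer makes no reallocation and is $(1+\varepsilon,\beta)$-efficient, where*

- *(a) $\beta=O(\varepsilon^{-1}\log D)$ for powers of 2, with a periodic schedule;*
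- *(b) $\beta=O(\varepsilon^{-3/2}\log D)$ for arbitrary laxities;*
- *(c) $\beta=O(\varepsilon^{-2}\log D/\log(1/\varepsilon))$ for arbitrary laxities, with a periodic schedule.*

The proof has three lemmas. The first analyzes the cascade, and the other two supply packers.

**Lemma 1.** *With a $(\delta,B)$-packer and $\delta\le\varepsilon/2$, Cascade Allocation satisfies $C_t\le(1+\varepsilon)H_t+O((B/\varepsilon)\log D)$.*

*Proof.* A current block has received load less than $K+1$, so the current blocks use $O(K\lambda)$ channels.

All clients given to future blocks are active. Hence the future blocks use at most $(1+\delta)H_t+BF$ channels, where $F$ counts those that have received a client. For the same reason, at most $H_t/K$ future blocks are saturated.

With at most one exception, a block counted by $F$ has a saturated parent, which is current or future. Thus $F\le1+2\lambda+2H_t/K$. Since $\delta+2B/K\le\varepsilon$, the claim follows. ∎

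**Lemma 2.** *For every integer $U\ge2$ there is a periodic $(1/U,\,O(U/\log U))$-packer for arbitrary laxities.*

*Proof.* Round each laxity $w\ge2U$ down to the nearest number $u2^i$ with $U\le u<2U$, and leave smaller laxities unchanged. The load grows by a factor of at most $1+1/U$.

A ***$q$-seat*** is a set of steps on one channel that, from its creation onward, meets every $q$ consecutive steps. Its ***worth*** is $1/q$. Dealing its steps cyclically into $k$ parts yields $k$ disjoint $kq$-seats of the same total worth. A client of rounded laxity $q$ takes the seat returned by the following procedure.

> **Get$(q)$.** If there is a spare $q$-seat, return it. Otherwise, if $q=1$, return a new channel. Otherwise, let $k$ be the least prime factor of $q$. Split Get$(q/k)$ into $k$ parts, return one, and keep the others as spares.

There are always fewer than $k$ spare $q$-seats. We bound their worth in three ranges.

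- Each prime $q<2U$ contributes less than 1. These total $O(U/\log U)$.
- Each composite $q<2U$ contributes less than $q^{-1/2}$. These total $O(\sqrt U)$.
- Each $q=u2^i\ge2U$ contributes at most $1/q$. These total at most $\sum_{u=U}^{2U-1}1/u\le1$.

The number of channels equals the worth of the occupied and spare seats together. All seats are residue classes, so the schedule is periodic. ∎

Primes dominate this bound. The next packer lets large primes share channels by giving up exact periods.

**Lemma 3.** *For every integer $Q\ge2$ there is a $(3/Q^2,\,O(Q))$-packer for arbitrary laxities.*

*Proof.* Use the previous packer with $U=Q^2$, changing only how new seats are made for primes $p$ with $2Q<p<2Q^2$. All other spare seats have total worth $O(Q)$.

Write such a prime as $p=r2^j+e$, with $Q\le r<2Q$ and $0\le e<2^j$. Then $1\le j\le J$, where $J=\lfloor\log 2Q\rfloor\le Q$. Put
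$$\sigma_p=r2^j/p,\qquad\text{so that}\qquad 0<1-\sigma_p=e/p<1/Q.$$
Place $p$ in group $g=\lfloor Q^2e/p\rfloor\in\{0,\dots,Q-1\}$. Within group $g$, the values $\sigma_p$ are at most $1-g/Q^2$ and differ by less than $Q^{-2}$.

*Slowed clocks.* A channel of group $g$ has a real counter, which advances in each step by the channel's *speed*, initially $1-g/Q^2$. A step is a *tick* if the integer part of the counter increases. Each group runs one greedy forest, whose trees are the tick sequences of its channels.

When Get$(p)$ finds no spare seat, it requests a node of depth $j$ from this forest. It divides the node into $r$ residue classes of tick numbers modulo $r2^j$, returns one, and keeps the rest as spares. As long as the speed is at least $\sigma_p$, any $p$ consecutive steps contain at least $r2^j$ ticks. Each class is then a $p$-seat, and together they have worth $2^{-j}\sigma_p$.

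A channel is *complete* when it has no free node. At that moment, let $p^*$ maximize $\sigma_p$ among the primes holding its nodes, and lower the speed to $\sigma_{p^*}$. All existing seats remain valid, including across the change. From then on, any $p^*$ consecutive steps contain exactly $e^*=p^*(1-\sigma_{p^*})$ steps that are not ticks. Deal these steps cyclically into $e^*$ spare $p^*$-seats.

*Worth of the channels.* The node sizes in a complete channel sum to 1. Its seats therefore have worth at least
$$(\sigma_{p^*}-Q^{-2})+(1-\sigma_{p^*})=1-Q^{-2}.$$
A group has at most $J$ incomplete channels, since free nodes have distinct depths, and their total free size is less than 1. An incomplete channel with free size $x$ has worth at least $1-x-1/Q$. So in each group the worth of the incomplete channels falls short of their number by at most $1+J/Q\le2$.

*Worth of the spares.* Consider the last request for a node by the prime $p$. Just before it, there was no spare $p$-seat. The request produced worth $r/p<2Q/p$.

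Any further $p$-seats come from the completion of channels in which $p$ holds a node. At most $J+1$ such channels can become complete at or after that request, and each yields worth less than $1/Q$. Summing over the primes gives
$$\sum_{2Q<p<2Q^2}\left(\frac{2Q}{p}+\frac{J+1}{Q}\right)=O(Q).$$
Here we used Mertens' estimate $\sum_{p\le x}1/p=\ln\ln x+O(1)$ and Chebyshev's bound of $O(x/\log x)$ on the number of primes up to $x$.

If $C$ channels have been opened for load $h$, comparing worths gives
$$(1-Q^{-2})C-2Q\le(1+Q^{-2})h+O(Q).$$
Hence $C\le(1+3/Q^2)h+O(Q)$. ∎

*Proof of Theorem 2.* Apply Lemma 1. For (a), a greedy forest is a $(0,1)$-packer. For (b), use Lemma 3 with $Q=\lceil\sqrt{6/\varepsilon}\,\rceil$. For (c), use Lemma 2 with $U=\lceil2/\varepsilon\rceil$. ∎

## 7 Lower Bounds

**Keys and a Hidden Threshold.** The online lower bounds use inputs with at most $n$ clients, each having an integer ***key*** $\kappa\in[0,T)$. For a parameter $\Lambda$, the $i$-th client arrives at step $i$ and departs at step
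$$n+\Lambda+(n+1)\kappa+i.$$
All clients are active during a ***pause*** of $\Lambda$ steps following step $n$. Lifetimes are at most $\Lambda+(n+1)(T+1)$. A longer pause harms neither proof, and it brings all lifetimes within a factor 2 of each other at the cost of a constant factor in $D$.

We draw an integer $\tau\in[0,T)$ uniformly, and call a client a ***survivor*** if its key is at least $\tau$. At step $t^*=n+\Lambda+(n+1)\tau$, exactly the survivors are active.

**The Ratio.** In the first construction, the protocol learns that a client survives only after placing it.

**Theorem 3.** *Let $\alpha\ge1$, and let $\gamma\ge5$ be an integer. Suppose a possibly randomized protocol is $(\alpha,\beta)$-efficient and makes at most $1/(8\gamma^4\alpha)$ amortized reallocations. Then*
$$\beta\ge\left(1-\frac4\gamma\right)\left(\frac{\log D}{\log(4\gamma^3\alpha)}-2\right).$$
*This holds even on inputs in which all laxities equal the same power of 2.*

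*Proof.* Let $w$ be the power of 2 in $[\gamma\alpha,2\gamma\alpha)$. Put $g=\gamma^2w$ and $s=\lfloor\log D/\log 2g\rfloor-1$. It suffices to prove $\beta\ge(1-4/\gamma)s$, and we may assume $s\ge1$. Take $n=sg$, $T=g^s$ and $\Lambda=w$. Lifetimes are at most $2sg^{s+1}\le(2g)^{s+1}\le D$.

Let $x_1,\dots,x_s$ be the base-$g$ digits of $\tau$, most significant first. In phase $j=1,\dots,s$, clients $(j,0),\dots,(j,x_j)$ arrive, all of laxity $w$. The key of $(j,i)$ has digits
$$x_1,\dots,x_{j-1},\ i,\ g-1,\dots,g-1.$$
Exactly the last client of each phase survives. When $(j,i)$ arrives, the input has revealed at most $x_1,\dots,x_{j-1}$ and the fact that $x_j\ge i$. Given this information, the client survives with probability $1/(g-i)$.

Call a client *covered* if its first channel was also the first channel of an earlier survivor. Let $Z$ be the number of reallocations. At most $w$ clients can stay on one channel throughout the pause, so at most $sw+Z$ clients are covered.

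The expected number of survivors with $i\ge g-\gamma w$ is $s/\gamma$. A client with smaller $i$ survives with conditional probability less than $1/(\gamma w)$, wherever it is placed. The expected number of covered survivors is therefore at most
$$\frac s\gamma+\frac{sw+\mathbb EZ}{\gamma w}\le\frac{2s}\gamma+\mathbb EZ.$$

Uncovered survivors have distinct first channels, and at most $Z$ of them ever move. There are at most $2sg$ events, so $\mathbb EZ\le s/(2\gamma)$. Consequently
$$\mathbb EC_{t^*}\ge s-2s/\gamma-2\,\mathbb EZ\ge(1-3/\gamma)s.$$
On the other hand, $\alpha H_{t^*}=\alpha s/w\le s/\gamma$. ∎

**Corollary 2.** *Every possibly randomized protocol making $o(\ln\ln D/\ln D)$ amortized reallocations has ratio at least $(1-o(1))\ln D/\ln\ln D$.*

*Proof.* Put $\alpha=\ln D/\ln\ln D$. A protocol of ratio $c\le\alpha$ is $(\alpha,c)$-efficient. For every fixed $\gamma$, Theorem 3 applies once $D$ is large, and gives $c\ge(1-4/\gamma-o(1))\alpha$. ∎

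**Mixing Laxities.** For the clients on a channel $X$, let $h(X)$ be their load. Let $\mu(X)$ be $h(X)$ minus the largest load contributed by a single laxity.

**Lemma 4.** *Let $\mathcal P$ be a set of pairwise coprime integers in $[2,W]$, and let $\Lambda=2nW^2$ for a positive integer $n$. Suppose a set of clients with laxities in $\mathcal P$ stays on a channel $X$ for $\Lambda$ steps. Then*
$$h(X)+\mu(X)/W^2\le1+1/n.$$
*If the schedule is periodic, then $h(X)+\mu(X)/W\le1$.*

*Proof.* For a client $c$ of laxity $w_c$, let $s_c$ be the sum of $w_c-x$ over the distances $x$ between its consecutive transmissions in these steps. The client transmits in the first $w_c$ steps and in the last $w_c$ steps. It therefore transmits at least $(\Lambda-W+s_c)/w_c$ times. Summing over the clients,
$$(\Lambda-W)\,h(X)+\sum_c s_c/w_c\le\Lambda.\tag{1}$$
In particular, $h(X)\le2$.

Cut the $\Lambda$ steps into segments of length $W^2$. A client whose distances within a segment all equal $w_c$ occupies a whole residue class of that segment. By the Chinese Remainder Theorem, two such clients cannot have different laxities. So in each segment, clients of total load at least $\mu(X)$ each gain at least 1 in $s_c$. Thus $\sum_cs_c/w_c\ge\mu(X)\Lambda/W^2$, and (1) gives the first claim.

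In a periodic schedule the residue classes are disjoint, since two intersecting classes would meet within $W^2$ steps. Their densities therefore sum to at most 1. The clients whose period equals their laxity all have the same laxity. Every other client uses density at least $1/(w_c-1)\ge(1+1/W)/w_c$. ∎

We now fix parameters for the three settings of Section 4. In each, $W$ is a multiple of 8 and $N=|\mathcal P|$. The integer $M$ is as large as possible subject to $M\le1/(288\varepsilon)$ and the constraint shown.

| Setting | $\mathcal P$ | Constraint | $MN$ as $\varepsilon\to0$ |
|---|---|---|---|
| (a) | $\{8\}$ | $W=8$ | $\Theta(\varepsilon^{-1})$ |
| (b) | primes in $(W/2,W]$ | $M=W^2$ | $\Theta(\varepsilon^{-3/2}/\log(1/\varepsilon))$ |
| (c) | primes in $(W/2,W]$ | $M=W$ | $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ |

The last column uses the prime number theorem. In each setting, under the hypothesis of Lemma 4, the ***gap*** $f(X)=1+1/n-h(X)$ satisfies
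$$f(X)\ge\mu(X)/M\ge0.\tag{2}$$
A ***batch*** consists of $W/8$ clients with one laxity from $\mathcal P$. Its load lies in $[1/8,1/4)$.

**The Additive Term.** The next construction puts every channel in a dilemma. If it fills quickly, it mixes keys or laxities. If it fills slowly, the input may move to other keys while it is partly full.

**Theorem 4.** *There are constants $\varepsilon_0,c_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $D\ge\varepsilon^{-c_0}$. In each of the settings (a)–(c), every possibly randomized $(1+\varepsilon,\beta)$-efficient protocol without reallocation has $\beta=\Omega(MN\log D)$.*

*Proof.* Put $L=\lfloor\frac12\log_3D\rfloor$, $T=3^LM$, $n=LM^2NW/8$ and $\Lambda=2nW^2$. Lifetimes are at most $\sqrt D\log D$ times a polynomial in $1/\varepsilon$. They are therefore at most $D$ for suitable constants.

*The input.* Let $I_1=[0,T)$, and let $I_{j+1}$ be the third of $I_j$ that contains $\tau$. For phase $j=1,\dots,L$, cut the middle third of $I_j$ into $M$ equal cells. The keys of the phase are the last integers of these cells. A *wave* consists of one batch for each of these $M$ keys and each of the $N$ laxities. The number of waves in each phase is uniform in $\{1,\dots,M\}$, independently of everything else. The total load $P$ satisfies $\mathbb EP\ge LM^2N/16$.

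The *history* consists of the protocol's random choices and the clients seen so far, labelled by phase. Given the history at any arrival of phase $j$, the threshold $\tau$ is uniform in $I_j$. This gives three conditional bounds.

- (i) The arriving client survives with probability at least $1/3$, and fails to survive with probability at least $1/3$.
- (ii) Each cell of the phase contains $\tau$ with probability $1/(3M)$.
- (iii) At the end of a wave, the phase ends with probability at least $1/M$, independently of $\tau$.

*The cost of a channel.* For a used channel $X$, let $f(X)$ be its gap during the pause. If $X$ has a survivor, let $z(X)$ be the load of its non-survivors. Otherwise let $z(X)=0$.

At most $n$ channels are used. Hence $\sum f(X)\le C_{n+1}-H_{n+1}+1$. By (2), also $\sum z(X)\le C_{t^*}-H_{t^*}+1$. Thus
$$\mathbb E\sum_X\bigl(f(X)+z(X)\bigr)\le2(\varepsilon\,\mathbb EP+\beta+1).\tag{3}$$

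We claim that each channel, given that it is used, has expected cost $f+z$ at least $1/(36M)$. If its load never reaches $1/8$, then $f\ge7/8$. Otherwise, condition on the history up to the end of the first wave after which its load is at least $1/8$. Let $j$ be the phase of that wave.

*Case 1: the load of $X$ is now at least $7/8$.* Then $X$ received load above $3/4$ in this wave. Let $\kappa$ be the largest key it received in the wave.

Suppose the clients it received in the wave with smaller keys have load at least $1/8$. Then $z\ge1/8$ whenever $\tau$ lies in the cell of $\kappa$. By (ii), $\mathbb Ez\ge1/(24M)$.

Otherwise, those with key $\kappa$ have load above $5/8$. Each laxity contributes at most one batch to them, so $\mu(X)\ge3/8$ during the pause. By (2), $f\ge3/(8M)$.

*Case 2: the load of $X$ is now in $[1/8,7/8)$.* Let $\kappa$ be the largest key now on $X$. It lies in at most one third of $I_j$. By (iii), with probability at least $2/(3M)$ the phase ends now and $\kappa\notin I_{j+1}$. Condition on this event and on $I_{j+1}$. Let $a$ be the load that $X$ receives later, so that $f+a\ge1/8$.

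If $\kappa$ lies above $I_{j+1}$, then $X$ already has a survivor. Applying (i) to each later client gives $\mathbb Ez\ge\mathbb Ea/3$. Hence $\mathbb E(f+z)\ge1/24$.

If $\kappa$ lies below $I_{j+1}$, then no present client of $X$ survives. If $X$ receives no further client, $f\ge1/8$. If it does, the first such client survives with conditional probability at least $1/3$, and then $z\ge1/8$. Again $\mathbb E(f+z)\ge1/24$.

The expected cost in Case 2 is thus at least $\frac2{3M}\cdot\frac1{24}=\frac1{36M}$, which proves the claim.

By (2), at least $P/2$ channels are used, so the left side of (3) is at least $\mathbb EP/(72M)$. Since $\varepsilon\le1/(288M)$,
$$\beta+1\ge\frac{\mathbb EP}{288M}\ge\frac{LMN}{4608}.\qquad∎$$

**Offline Schedules with Few Reallocations.** The dependence on $\varepsilon$ remains even when the whole input is known and some clients may move.

**Theorem 5.** *For every sufficiently small $\varepsilon$ and each of the settings (a)–(c), there is an input with lifetimes polynomial in $1/\varepsilon$ that has the following property. Every schedule with at most $1/32$ amortized reallocations, and with $C_t\le(1+\varepsilon)H_t+\beta$ for all $t$, has $\beta\ge MN/128-1$.*

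*Proof.* The input has $M$ arrival waves followed by $M$ departure waves, with one event per step within a wave. It contains one batch for every combination of an arrival wave, a departure wave and a laxity in $\mathcal P$. There are $n=M^2NW/8$ clients, of total load $P\ge n/W=M^2N/8$. Consecutive waves are separated by $n\Lambda$ steps, where $\Lambda=2nW^2$.

The schedule makes at most $n/16$ reallocations. Weight each by the load of the client moved. The total weight $Z$ is at most $(n/16)(2/W)\le P/8$.

Between any two consecutive waves, choose $\Lambda$ consecutive steps without a reallocation, and call them a *checkpoint*. At every checkpoint (2) holds, and the gaps of the channels in use sum to at most $F=\varepsilon P+\beta+1$. The *central* checkpoint is the one after the last arrival wave.

Call a client *fixed* if it is never reallocated. The other clients have load at most $Z$. Give each channel with fixed clients three labels: the first arrival wave among its fixed clients, the last departure wave among them, and a laxity of largest load on it at the central checkpoint. Every fixed client falls into at least one of four classes.

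1. *It matches all three labels of its channel.* On each channel, these clients belong to one batch. At most $P+F$ channels are in use at the central checkpoint, so the class has load at most $(P+F)/4$.

2. *Its laxity differs from the label.* By (2), the class has load at most $MF$.

3. *It arrives after the labelled wave.* Consider such clients of wave $i$ on a channel $X$. This channel is in use at the checkpoint before wave $i$. Their load is at most its gap there, plus the weight moved off $X$ between that checkpoint and the next. Summing over $X$ and $i$ gives at most $(M-1)F+Z$.

4. *It leaves before the labelled wave.* The channel $X$ is still in use at the checkpoint before its labelled departure wave, and these clients are gone by then. Their load is at most its gap there, plus the weight moved onto $X$ since the central checkpoint. Summing gives at most $(M-1)F+Z$.

Altogether $P\le P/4+3Z+3MF$, so $F\ge P/(8M)$. Since $\varepsilon\le1/(16M)$, we obtain $\beta+1\ge P/(16M)\ge MN/128$. ∎
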